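\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\BReg}{\mathrm{BReg}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Thompson Sampling for Convex Multi-Index Bandits:\\ The Effective Dimension Is $\sqrt{kd}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
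\maketitle

\begin{abstract}
Bakhtiari, Lattimore and Szepesv\'ari (COLT 2025) and Li (2026) showed that Thompson sampling (TS) has Bayesian regret $\tilde O(\mathrm{poly}(d)\sqrt n)$ on convex ridge losses, although on general convex losses its regret can be linear for exponentially many rounds. We determine what happens between these extremes. For convex losses $f(x)=\ell(Ax)$ that depend on $k\ge2$ unknown linear features of $x\in\R^d$, the worst-case Bayesian regret of TS grows with the horizon as $n^{1-\Theta(1/\sqrt{kd})}$, with universal constants in the exponent. The rate is thus governed by the geometric mean of the number of features and the ambient dimension. For each fixed $k\ge2$, reaching a small constant average regret takes $\exp(\tilde\Theta(\sqrt d))$ rounds, and this is already so for the sum of a monotone ridge function and a linear function. The upper bound holds for every prior and every tie-breaking rule, and has a frequentist counterpart for optimism. It rests on a bound for the length of ``uninformative'' sequences, which we prove by playing the volume of a convex hull against the volumes of its projections. The lower bound comes from a quadratic lifting of a product of spheres.
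\end{abstract}

\section{Introduction}

In Bayesian bandit convex optimisation, a convex loss $f:K\to[0,1]$ on a convex body $K\subset\R^d$ is drawn from a known prior $\xi$ and hidden from the learner. For $n$ rounds the learner picks a point $X_t\in K$ and receives a bit $Y_t$ whose conditional mean is $f(X_t)$. A learner $\mathcal A$ is judged by
\[
\BReg_n(\mathcal A,\xi)=\E\Big[\sum_{t=1}^n\big(f(X_t)-\min_Kf\big)\Big].
\]
Thompson sampling (TS) draws a loss $f_t$ from the current posterior and acts as if it were the truth, so that $X_t$ minimises $f_t$.

Two opposite behaviours of TS are known in high dimension. Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS25} found priors on Lipschitz convex losses under which its regret stays linear for a number of rounds exponential in $d$. They also proved a bound of $\tilde O(d^{5/2}\sqrt n)$ for ridge losses $\ell(\ip{x}{\theta})$ with a monotone convex link. Li~\cite{Li26} removed the monotonicity assumption, with the bound $\tilde O(d^{9/2}\sqrt n)$. The question behind both papers is how much structure a convex loss must have for TS to be safe.

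The natural scale between the two extremes consists of the \emph{$k$-index} losses $\ell(Ax)$, with $A\in\R^{k\times d}$ unknown. Here $k=1$ is the ridge class and $k=d$ is the general one. Li's proof uses that a sublevel set of a one-dimensional link has two endpoints, and it suggests two guesses for larger $k$. Perhaps the regret stays polynomial in $d$, with an exponent of $n$ that depends only on $k$. Or perhaps two features already make TS as bad as it is on general convex losses. We show that both guesses are wrong.

\paragraph{Contributions.}
Write $\F_k$ for the $1$-Lipschitz convex $k$-index losses with values in $[0,1]$.
\begin{enumerate}[leftmargin=2em]
\item \textbf{The regret exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).} For $2\le k\le d$ and $d\ge5$, the worst-case Bayesian regret of TS on $\F_k$ has exponent $1-\Theta(1/\sqrt{kd})$ in $n$. Up to a constant factor in the dimension, TS behaves as if it faced an unstructured Lipschitz bandit of dimension $\sqrt{kd}$. The upper bound permits history-dependent tie-breaking. The lower bound holds on the Euclidean ball, with a known link and unique minimisers. Both bounds also apply to an optimistic algorithm.
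\item \textbf{A cardinality bound for any number of features (Theorem~\ref{thm:size}).} Consider a sequence of $k$-index losses, each of which fits the values at all earlier points but predicts a gain $\varepsilon$ at its own point. We show that its length is $\varepsilon^{-O(\sqrt{kd})}$ as $\varepsilon\to0$, whereas a packing argument gives only $\varepsilon^{-O(d)}$. No smoothness or strict convexity of the links is assumed.
\item \textbf{The ridge guarantee does not survive a linear term (Proposition~\ref{prop:linear}).} TS has polynomial regret on linear losses and on monotone convex ridge losses. On sums of one of each, its regret can be linear for $\exp(\Omega(\sqrt d))$ rounds. By Theorem~\ref{thm:upper}, this is the worst possible up to a factor $\log d$ in the exponent.
\end{enumerate}

\paragraph{Related work.}
The closest papers are~\cite{BLS25,Li26}. Both control TS by showing that a family of losses whose minimisers carry little information about one another must be small. Our Definition~\ref{def:uninf} is an ordered variant of the uninformative configurations of~\cite{Li26}, and also a one-sided variant of the eluder dimension of Russo and Van Roy~\cite{RVR13}. We pass from it to regret by their confidence-set method~\cite{RVR13,RVR14}. With Lipschitz continuity alone, that method gives the exponent $1-\Theta(1/d)$, and we know of no better order in the literature for any $k\ge2$.

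The slow rates found here are a property of the algorithm. Regret $\tilde O(d^{3/2}\sqrt n)$ is achievable for all convex losses~\cite{BJLR26}, and $\tilde O(d\sqrt n)$ for ridge losses~\cite{Lattimore21}. Dey, Danait, Bhore and Ghosh~\cite{DDBG26} study contextual multi-index bandits with monotone links, using other algorithms, and obtain exponents that do not depend on the ambient dimension.

Lemma~\ref{lem:cap} is a simple instance of the cap-covering technique of convex geometry~\cite{BL88}. A square root of the dimension also appears in Lovett's bound for the log-rank conjecture~\cite{Lovett16} and in work on zero submatrices of low-rank matrices~\cite{SS21,HMST24}. That literature suggested the form of Theorem~\ref{thm:size}, but our proof does not use its results.

\section{Setting and notation}\label{sec:setting}

We fix integers $2\le k\le d$ and a compact convex set $K\subset\R^d$ that has non-empty interior and contains the origin. The class $\F_k$ consists of the $1$-Lipschitz functions $f:K\to[0,1]$ of the form $f(x)=\ell(Ax)$, where $A\in\R^{k\times d}$ and the \emph{link} $\ell:\R^k\to\R$ is convex. Both $A$ and $\ell$ may vary with $f$. A prior is a Borel probability measure on $\F_k$ for the uniform norm.

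\paragraph{Thompson sampling and tie-breaking.}
Let $\mathcal H_t=(X_s,Y_s)_{s<t}$ be the history before round $t$. Given $f$, $\mathcal H_t$ and $X_t$, the observation $Y_t$ is Bernoulli with mean $f(X_t)$. TS draws $f_t$ from the conditional law of $f$ given $\mathcal H_t$, using fresh randomness, and plays a minimiser $X_t$ of $f_t$. The minimiser may be chosen by any measurable rule, which may be randomised and may depend on $\mathcal H_t$.

\paragraph{Optimism.}
Let $\F\subseteq\F_k$ be compact in the uniform norm, and let $\mathcal C_t$ be the confidence sets of Section~\ref{sec:regret}. The \emph{optimistic algorithm for $\F$} selects a pair $(f_t,X_t)$ minimising $f'(x)$ over $f'\in\F\cap\mathcal C_t$ and $x\in K$. If $\F\cap\mathcal C_t$ is empty, it uses $\F$ instead.

\paragraph{Notation.}
We put
\[
h=d+1,\qquad r=k+1,\qquad R=\max\{1,\diam K\},
\]
so that $3\le r\le h$. We write $f^\star=\min_Kf$, $[N]=\{1,\dots,N\}$, and $B^m$ for the Euclidean unit ball of $\R^m$. Sums of sets are Minkowski sums, and $\log$ has base $e$.

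\section{Main results}\label{sec:results}

\begin{theorem}[Upper bound]\label{thm:upper}
For every prior $\xi$ on $\F_k$, every tie-breaking rule and every $n\ge1$,
\[
\BReg_n(\TS,\xi)\le9R\,\min\Big\{(d+1)^{16(k+1)}\,n^{1-\frac1{18\sqrt{kd}}},\ \ (d+1)^{16}\,n^{1-\frac1{23k\sqrt d}}\Big\}.
\]
The same quantity bounds the expected regret of the optimistic algorithm for any compact $\F\subseteq\F_k$, on each fixed $f\in\F$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge5$ and $K=B^d$. For every $n\ge1$ there is a finite set $\F\subset\F_k$, whose members share one link and have unique minimisers, such that the uniform prior $\xi$ on $\F$ satisfies
\[
\BReg_n(\TS,\xi)\ge10^{-6}\,n^{1-\frac{36}{72+\sqrt{kd}}}.
\]
The bound holds for every learner that plays only minimisers of members of $\F$, and in particular for the optimistic algorithm for $\F$.
\end{theorem}

The next statement follows at once from the two theorems.

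\begin{corollary}[Exponent and learning time]\label{cor:main}
Let $d\ge5$, $K=B^d$ and $\mathfrak R_n=\sup_\xi\BReg_n(\TS,\xi)$, the supremum being over priors on $\F_k$. Then $\gamma=\limsup_n\log\mathfrak R_n/\log n$ satisfies
\[
\frac1{18\sqrt{kd}}\le1-\gamma\le\frac{36}{72+\sqrt{kd}}.
\]
For $\varepsilon\in(0,1)$, the least $n$ with $\mathfrak R_n\le\varepsilon n$ lies between $(10^{-6}/\varepsilon)^{2+\sqrt{kd}/36}$ and $\lceil(18(d+1)^{16}/\varepsilon)^{23k\sqrt d}\rceil$.
\end{corollary}

For $k=1$ the exponent is $1/2$ and the learning time is polynomial in $d$ and $1/\varepsilon$, by~\cite{Li26}. Both properties are therefore lost exactly on passing from one feature to two. Theorem~\ref{thm:upper} is deduced from a deterministic statement about the following sequences.

\begin{definition}[Uninformative sequences]\label{def:uninf}
A sequence $(f_i,x_i,v_i)_{i=1}^N$ in $\F_k\times K\times[0,1]$ is \emph{$(\varepsilon,\delta)$-uninformative} if, for every $i\in[N]$,
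\[
f_i(x_i)\le v_i-\varepsilon\qquad\text{and}\qquad|f_i(x_j)-v_j|\le\delta\quad\text{for all }j<i.
\]
\end{definition}

\begin{theorem}[Cardinality bound]\label{thm:size}
Let $1\le q\le r$, $0<\varepsilon\le1$ and $\delta=\varepsilon h^{-16q}/4$. Every $(\varepsilon,\delta)$-uninformative sequence has length
\[
N\le(2R/\delta)^{8\mu},\qquad\text{where }\mu=r\sqrt{h/q}.
\]
In particular, for $q=r$ the exponent is $8\sqrt{(k+1)(d+1)}$.
\end{theorem}

\begin{proposition}[Ridge plus linear]\label{prop:linear}
For every $d\ge9$ there are a convex body $K\subset\R^d$ of diameter at most $3$ and a prior $\xi$ on $\F_2$ with the following properties. Each loss in the support of $\xi$ has a unique minimiser and is the sum of a linear function and a convex ridge function with non-decreasing link. Moreover,
\[
\BReg_n(\TS,\xi)\ge\frac{3n}{64}\qquad\text{for all }n\le\exp\big(\lfloor\sqrt d\rfloor/64\big).
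\]
\end{proposition}

\subsection{Proof overview}

The first three steps explain where $\sqrt{kd}$ comes from. In this outline we take $q=r$ and ignore lower-order terms.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item \emph{Heavy caps (Section~\ref{sec:structure}).} Regard $(x_j,v_j)$ as a point of $\R^h$. Each loss $f_i$ defines a projection to $\R^r$ under which all earlier points lie near the boundary of a convex set. Hence some thin cap of the projected hull, with relative volume $e^{-u}$, contains about an $e^{-u}$ fraction of these points.
\item \emph{An extremal subsequence (Section~\ref{sec:size}).} Choose a set $S$ of indices that maximises
\[
\log|S|-a\log(\text{volume of the hull})-b\log(\text{largest projected volume}).
\]
By maximality, the points in a heavy cap span at least an $e^{-u/a}$ fraction of the $h$-dimensional volume of the hull.
\item \emph{Many indices share a cap (Section~\ref{sec:size}).} Sets of large volume must overlap. Two caps that overlap away from their boundaries are comparable. This yields an $e^{-O(u/a)}$ fraction of $S$ on which every projected volume is smaller by a factor $e^{-\Omega(u)}$. If $ab$ is a large constant, this contradicts maximality unless $S$ is a singleton. So $\log N\le(ah+br)\log(2R/\delta)$, and the best choice is $a=\sqrt{r/h}$.
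\item \emph{Regret (Section~\ref{sec:regret}).} With high probability, the rounds in which the sampled loss is too optimistic by $\varepsilon$ split into $(R/\delta)^{O(k)}$ uninformative sequences. Since $k\le\sqrt{kd}$, this factor changes only the constant in the exponent.
\item \emph{Lifting (Section~\ref{sec:lower}).} After the map $p\mapsto(p,pp^\top)$, an inner product and its square are both linear features. A convex link can be constant along the resulting parabola except for one small dip. Using $s$ spheres of dimension $m$ costs $s+1$ features and about $sm^2$ coordinates, and hides the dip in a set of dimension $sm$, which is of order $\sqrt{kd}$.
\end{enumerate}

\section{Structure of uninformative sequences}\label{sec:structure}

\begin{lemma}[Normalised representation]\label{lem:rep}
Every $f\in\F_k$ equals $\ell(Ax)$ on $K$ for some $A\in\R^{k\times d}$ with orthonormal rows and some convex $\ell$ that is $1$-Lipschitz on all of $\R^k$.
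\end{lemma}
The link is the supremum of the tangent planes of $f$ at interior points; see Appendix~\ref{app:a}.

In this section and the next, we fix $q,\varepsilon,\delta$ and an uninformative sequence as in Theorem~\ref{thm:size}. Let $(A_i,\ell_i)$ represent $f_i$ as in Lemma~\ref{lem:rep}. Put
\[
\tau=4\delta/\varepsilon=h^{-16q},\qquad z_i=(x_i,v_i)\in\R^h,\qquad\Pi_i(x,v)=(A_ix,v)\in\R^r,
\]
and, for non-empty $S\subseteq[N]$,
\[
Z(S)=\conv\{z_j:j\in S\}+\delta B^h.
\]
The rows of $\Pi_i$ are orthonormal, so $\Pi_iB^h=B^r$. Also $Z(S)\subseteq2RB^h$, because $\norm{z_j}\le\sqrt2R$ and $\delta\le1/4$.

\begin{lemma}[Supporting functionals]\label{lem:support}
For each pair $j<i$ there is an affine function $\lambda_{ij}:\R^r\to\R$, with Lipschitz constant at most $\tau/\delta$, such that
\[
\lambda_{ij}\ge0\ \text{ on }\Pi_iZ([i]),\qquad\lambda_{ij}(\Pi_iz_j)\le\tau,\qquad\lambda_{ij}(\Pi_iz_i)=1.
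\]
\end{lemma}
\begin{proof}
Let $g$ be a subgradient of $\ell_i$ at $A_ix_j$, and define
\[
L(y,v)=v-f_i(x_j)-\ip{g}{y-A_ix_j}+3\delta.
\]
Then $L$ is $\sqrt2$-Lipschitz and $L(\Pi_iz_j)\le4\delta$. By convexity, $L(\Pi_iz_l)\ge v_l-f_i(x_l)+3\delta$. This is at least $2\delta$ for $l<i$, and at least $\varepsilon+3\delta$ for $l=i$. Hence $L\ge(2-\sqrt2)\delta$ on $\Pi_iZ([i])$. Take $\lambda_{ij}=L/L(\Pi_iz_i)$.
\end{proof}

\begin{lemma}[A heavy cap]\label{lem:cap}
Let $T\subseteq[i-1]$ be non-empty and let $G=\Pi_iZ(T\cup\{i\})$. There is $j\in T$ such that, with $\lambda=\lambda_{ij}$ and
\[
G(\sigma)=\{y\in G:\lambda(y)\le\sigma\},\qquad\theta=\frac{\vol G(2\tau)}{\vol G},\qquad Q=\{l\in T:\lambda(\Pi_iz_l)\le3\tau\},
\]
the following hold:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=1pt]
\item $|Q|\ge2^{-r}\theta\,|T|$;
\item $G(2\tau)$ contains a ball of radius $\delta$, and in particular $\theta>0$;
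\item $\vol G(\sigma)\le(\sigma/\tau)^r\,\theta\vol G$ for every $\sigma\ge\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y_j=\Pi_iz_j$, and let $G_j(\sigma),\theta_j,Q_j$ be the objects defined by $\lambda_{ij}$. Note that $j\in Q_j$. Select indices of $T$ one at a time, each outside the sets $Q_j$ of the indices already selected, until these sets cover $T$. For a selected $j$, put
\[
D_j=\tfrac12\big(y_j+G_j(2\tau)\big)\subseteq G.
\]
On $D_j$ we have $\lambda_{ij}\le3\tau/2$. If $j'$ is selected after $j$, then $\lambda_{ij}(y_{j'})>3\tau$. Since $\lambda_{ij}\ge0$ on $G$, it follows that $\lambda_{ij}>3\tau/2$ on $D_{j'}$. The sets $D_j$ are therefore disjoint. Summing over the selected indices gives
\[
\sum_j2^{-r}\theta_j\le1\le\sum_j|Q_j|/|T|,
\]
so (i) holds for some $j$. For (ii), the ball $y_j+\delta B^r$ lies in $G$, and $\lambda\le2\tau$ on it by the Lipschitz bound. For (iii), the homothety with centre $y_j$ and ratio $\tau/\sigma$ maps $G(\sigma)$ into $G(2\tau)$.
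\end{proof}

These caps take the place of the two bands in~\cite{Li26}. With two or more features, the number of caps needed to cover the points can grow without bound as $\delta\to0$. So we cannot multiply one low-rank matrix per cap, as is done there, and we work with a single heavy cap instead.

\section{The cardinality bound}\label{sec:size}

\subsection{Three tools from convex geometry}

The first two tools are classical; short derivations are in Appendix~\ref{app:a}.

\begin{lemma}[Centroids]\label{lem:centroid}
If an affine function $L$ is non-negative on a convex body $P\subset\R^h$ with centroid $c$, then $\max_PL\le(h+1)L(c)$.
\end{lemma}

\begin{lemma}[Slabs]\label{lem:slab}
Let $\lambda$ be an affine function whose range on a convex body $G\subset\R^r$ has length at least $1/2$. Then $\vol\{y\in G:\lambda(y)\in I\}\le2r|I|\vol G$ for every interval $I$.
\end{lemma}

The third is a pigeonhole argument. It is essential that the size of $S'$ below involves no factor exponential in $h$.

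\begin{lemma}[Large subsets are often comparable]\label{lem:common}
Let $Z\subset\R^h$ be a convex body and $\kappa>0$. For each $i$ in a finite non-empty set $U$, let $z_i\in Z$, and let $P_i\subseteq Z$ be a convex body with $\vol P_i\ge\kappa\vol Z$. Then there are a set $S'\subseteq U$ with $|S'|\ge\kappa^2|U|/6$ and a point $o\in\R^h$ such that, for all $i,l\in S'$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=1pt]
\item $z_l\in o-hP_l$;
\item every affine $L$ that is non-negative on $P_l$ satisfies $\max_{P_l}L\le2h(h+1)\max_{P_i}L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_i$ be the centroid of $P_i$, and put $P_i'=\frac1{2h}c_i+(1-\frac1{2h})P_i\subseteq P_i$. The set $P_i'\times(z_i+hP_i)$ is contained in $Z\times(h+1)Z$. Its share of the volume of that product is at least
\[
\Big(1-\frac1{2h}\Big)^h\kappa\cdot\Big(\frac h{h+1}\Big)^h\kappa\ge\frac{\kappa^2}{2e}\ge\frac{\kappa^2}6.
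\]
By averaging, some pair $(p,o)$ belongs to at least $\kappa^2|U|/6$ of these sets. Let $S'$ be the set of their indices. Then $o\in z_l+hP_l$, which is (i). For (ii), use $p\in P_i$, then $p\in P_l'$ together with $L\ge0$ on $P_l$, and then Lemma~\ref{lem:centroid}:
\[
\max_{P_i}L\ge L(p)\ge\frac{L(c_l)}{2h}\ge\frac{\max_{P_l}L}{2h(h+1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

Put
\[
a=\frac r{\sqrt{qh}},\qquad b=\frac{7r}{qa},\qquad\text{so that}\qquad ah=\mu,\quad br=7\mu.
\]
By Lemma~\ref{lem:support}, $\norm{z_i-z_j}\ge(1-\tau)\delta/\tau>2\delta$ for $j<i$. The balls $z_i+\delta B^h$ are thus disjoint subsets of $2RB^h$, and $N\le(2R/\delta)^h$. This proves the theorem if $a>1$. From now on assume $a\le1$.

\paragraph{The potential.}
For non-empty $S\subseteq[N]$ define
\[
\Phi(S)=\log\frac{\vol Z(S)}{\vol(\delta B^h)},\qquad
\Psi(S)=\max_{i\in S}\log\frac{\vol\Pi_iZ(S)}{\vol(\delta B^r)},\qquad
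V(S)=\log|S|-a\Phi(S)-b\Psi(S).
\]
Both $\Phi$ and $\Psi$ are non-decreasing under inclusion, and $V$ vanishes on singletons. We show that every maximiser of $V$ is a singleton. This gives $V([N])\le0$, and hence
\[
\log N\le(ah+br)\log(2R/\delta)=8\mu\log(2R/\delta).
\]

Suppose instead that $S$ maximises $V$ and $|S|\ge2$. For non-empty $Q\subseteq S$, the inequalities $V(Q)\le V(S)$ and $\Psi(Q)\le\Psi(S)$ imply
\begin{equation}\label{eq:rigid}
\vol Z(Q)\ge\big(|Q|/|S|\big)^{1/a}\vol Z(S).
\end{equation}

\paragraph{Choosing the caps.}
Let $S_1$ consist of the $\lceil|S|/2\rceil$ smallest indices in $S$, and let $S_2=S\setminus S_1$, so $|S_2|\ge|S|/3$. For each $i\in S_2$ apply Lemma~\ref{lem:cap} with $T=S_1$. Call the resulting objects $\lambda_i$, $G_i$, $G_i(\sigma)$, $\theta_i$ and $Q_i$.

On $G_i$ the function $\lambda_i$ is non-negative, and its range has length at least $1-\tau\ge1/2$. Lemma~\ref{lem:slab} therefore gives $\theta_i\le4r\tau<1/e$. Since $\sum_{u\ge1}e^{-u}<1$, there is an integer $u\ge1$ for which
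\[
U=\{i\in S_2:e^{-u-1}<\theta_i\le e^{-u}\}\qquad\text{satisfies}\qquad|U|\ge e^{-u}|S_2|.
\]
Put $w=u+3r$. For $i\in U$, Lemma~\ref{lem:cap}(i) gives $|Q_i|\ge2^{-r-1}e^{-u-1}|S|\ge e^{-w}|S|$. By~\eqref{eq:rigid}, the body $P_i=Z(Q_i)$ has volume at least $e^{-w/a}\vol Z(S)$.

Apply Lemma~\ref{lem:common} to the pairs $(z_i,P_i)_{i\in U}$ inside $Z(S)$, with $\kappa=e^{-w/a}$. We obtain a point $o$ and a non-empty set $S'\subseteq U$ with
\begin{equation}\label{eq:cost}
\log\frac{|S|}{|S'|}\le u+\log18+\frac{2w}a\le\frac{3w}a.
\end{equation}

\paragraph{All projected volumes shrink.}
Fix $i\in S'$. The affine function $\lambda_i\circ\Pi_i$ is at most $4\tau$ on $P_i$, by the definition of $Q_i$ and the Lipschitz bound. It is non-negative on $Z(S_1)$, which contains every $P_l$. Lemma~\ref{lem:common}(ii) therefore shows that
\[
\Pi_iP_l\subseteq G_i(\sigma)\quad\text{for all }l\in S',\qquad\text{where }\sigma=8h(h+1)\tau.
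\]
By Lemma~\ref{lem:common}(i), all the points $\Pi_iz_l$ with $l\in S'$ lie in the convex set $\Pi_io-hG_i(\sigma)$. By Lemma~\ref{lem:cap}(ii), the ball $\delta B^r$ lies in a translate of $-G_i(\sigma)$. Consequently
\begin{equation}\label{eq:translate}
\Pi_iZ(S')\ \text{ is contained in a translate of }\ -(h+1)G_i(\sigma).
\end{equation}

We use~\eqref{eq:translate} in two ways, noting that $(h+1)\sigma=8h(h+1)^2\tau\le h^6\tau$ because $h\ge3$. First, Lemma~\ref{lem:cap}(iii) and $G_i\subseteq\Pi_iZ(S)$ give
\[
\vol\Pi_iZ(S')\le h^{6r}e^{-u}\vol\Pi_iZ(S).
\]
Second, $\lambda_i$ takes values in $[0,\sigma]$ on $G_i(\sigma)$, so its range on $\Pi_iZ(S')$ has length at most $h^6\tau$. Its range on the larger body $\Pi_iZ(S)$ has length at least $1/2$. Lemma~\ref{lem:slab} gives
\[
\vol\Pi_iZ(S')\le2rh^6\tau\vol\Pi_iZ(S)\le h^{-8q}\vol\Pi_iZ(S).
\]
Both bounds hold for every $i\in S'$. Hence
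\begin{equation}\label{eq:gain}
\Psi(S)-\Psi(S')\ge\Gamma:=\max\{u-6r\log h,\ 8q\log h\}>0.
\end{equation}

\paragraph{Conclusion.}
Since $\log h\ge1$ and $q\le r$,
\[
w=u+3r\le\Gamma+9r\log h\le\Big(1+\frac{9r}{8q}\Big)\Gamma\le\frac{17r}{8q}\,\Gamma.
\]
Combining this with~\eqref{eq:cost}, \eqref{eq:gain} and $\Phi(S')\le\Phi(S)$ yields
\[
V(S')-V(S)\ge b\Gamma-\frac{3w}a\ge\Big(7-\frac{51}8\Big)\frac{r\Gamma}{qa}>0.
\]
This contradicts the choice of $S$. \qed

The same number $u$ measures how few points a cap may contain and how much projected volume is saved. This is why the number of caps never enters the bound, and why flat and curved parts of a link need no separate treatment.

\section{From the cardinality bound to regret}\label{sec:regret}

Fix $q,\varepsilon,\delta,\mu$ as in Theorem~\ref{thm:size}, and put
\[
M=2R/\delta\ge8h^{16},\qquad\eta=\delta/8,\qquad\beta=M^{2k+1}/\delta.
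\]
The two lemmas of this section are proved in Appendix~\ref{app:b}.

\begin{lemma}[Cover]\label{lem:cover}
There is a finite set $\mathcal G\subset\F_k$ with $\log|\mathcal G|\le4M^{2k}\log M$ such that every member of $\F_k$ is within $\eta$ of a member of $\mathcal G$ in the uniform norm.
\end{lemma}

As in minimum-distance density estimation~\cite{DL01}, we test residuals on the sets where two members of the cover differ. Let $\mathcal E$ be the family of sets $\{x\in K:g(x)-g'(x)>6\eta\}$ with $g,g'\in\mathcal G$. Write $n_t(E)=\sum_{s<t}\mathbf 1_E(X_s)$, and define
\[
\mathcal C_t=\Big\{f'\in\F_k:\ \Big|\sum_{s<t}\mathbf 1_E(X_s)\big(Y_s-f'(X_s)\big)\Big|\le\eta\,n_t(E)+\beta\ \text{ for all }E\in\mathcal E\Big\}.
\]

\begin{lemma}[Confidence sets]\label{lem:conf}
For any learner, with probability at least $1-\delta$ the true loss belongs to $\mathcal C_t$ for every $t$. Moreover, if $f,f'\in\mathcal C_t$, then there are at most $J=4M^{2k+3}$ rounds $s<t$ with $|f(X_s)-f'(X_s)|>\delta$.
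\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Omega$ be the event that $f\in\mathcal C_t$ for every $t$. Call round $t$ \emph{bad} if $f_t\in\mathcal C_t$ and $f_t(X_t)\le f(X_t)-\varepsilon$.

On $\Omega$, colour the bad rounds in increasing order. Give $t$ a colour not used by any bad round $s<t$ with $|f_t(X_s)-f(X_s)|>\delta$. By Lemma~\ref{lem:conf}, at most $J+1\le M^{3r}$ colours are needed. The triples $(f_t,X_t,f(X_t))$ of any one colour form an $(\varepsilon,\delta)$-uninformative sequence. By Theorem~\ref{thm:size} and $r\le\mu$, there are at most $M^{11\mu}$ bad rounds. Since losses lie in $[0,1]$, we always have
\begin{equation}\label{eq:path}
\sum_{t=1}^n\big(f(X_t)-f_t(X_t)\big)\le n\varepsilon+M^{11\mu}+n\mathbf 1_{\Omega^c}+\sum_{t=1}^n\mathbf 1\{f_t\notin\mathcal C_t\}.
\end{equation}

Under TS, $f_t$ and $f$ have the same law given $\mathcal H_t$, and $\mathcal C_t$ is determined by $\mathcal H_t$. Hence $\E f_t(X_t)=\E f_t^\star=\E f^\star$ and $\PP(f_t\notin\mathcal C_t)=\PP(f\notin\mathcal C_t)\le\delta$. Taking expectations in~\eqref{eq:path} gives
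\begin{equation}\label{eq:regret}
\BReg_n(\TS,\xi)\le n\varepsilon+2n\delta+M^{11\mu}.
\end{equation}
For the optimistic algorithm and a fixed $f\in\F$, on $\Omega$ we have $f_t\in\mathcal C_t$ and $f_t(X_t)\le f^\star$. By~\eqref{eq:path}, its regret on $\Omega$ is at most $n\varepsilon+M^{11\mu}$. So the right side of~\eqref{eq:regret} bounds its expected regret too.

Now choose $M=n^{1/(12\mu)}$, that is, $\delta=2R/M$ and $\varepsilon=8Rh^{16q}/M$. If $\varepsilon\le1$, then~\eqref{eq:regret} applies, and $M^{11\mu}=n^{11/12}\le n/M$. The regret is then at most
\[
(8Rh^{16q}+4R+1)\,\frac nM\le9Rh^{16q}\,n^{1-1/(12\mu)}.
\]
If $\varepsilon>1$, the last expression exceeds $n$ and is again an upper bound. Finally, $r\le3k/2$ and $h\le3d/2$. So $12\mu\le18\sqrt{kd}$ for $q=r$, and $12\mu\le23k\sqrt d$ for $q=1$. Take whichever of these two values of $q$ gives the smaller bound.
\end{proof}

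\section{The lower-bound families}\label{sec:lower}

Like the negative result of~\cite{BLS25}, our constructions exploit the fact that TS plays only points that might be optimal. They reduce to the standard lower bound for finitely many arms~\cite{ACFS02}, whose proof we recall in Appendix~\ref{app:c}.

\begin{lemma}[One good arm]\label{lem:needle}
Let $0<\varepsilon\le1/4$. Suppose that losses $f_1,\dots,f_N$ and points $x_1,\dots,x_N$ satisfy $f_i(x_i)=1/2-\varepsilon$ and $f_i(x_j)=1/2$ for $j\ne i$. If $N\ge\max\{3,18n\varepsilon^2\}$, then every learner that plays only these points has Bayesian regret at least $n\varepsilon/3$ under the uniform prior.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\min\{k-1,\lfloor d/5\rfloor\}$, so that $s\ge k/9$. Let $m$ be the largest integer with $(m+1)(m+4)/2\le d/s$. Then $m\ge1$ and $d/s<(m+2)(m+5)/2\le9m^2$. Therefore
\[
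\nu:=sm\ge\sqrt{sd}/3\ge\sqrt{kd}/9.
\]
Put $\alpha=\frac19n^{-1/(\nu+8)}$, $\rho=\alpha^2/3$ and $\varepsilon=\rho^2/4$.

\emph{The lifting.} Let $\mathrm{Sym}_{m+1}$ be the space of symmetric matrices of order $m+1$, with the Frobenius norm. The space $(\R^{m+1}\times\mathrm{Sym}_{m+1})^s$ has dimension $s(m+1)(m+4)/2\le d$, and we identify it isometrically with a subspace of $\R^d$. For $p=(p_1,\dots,p_s)$ in the product of unit spheres $(\mathbb S^m)^s$, define the unit vector
\[
x_p=(2s)^{-1/2}\,(p_i,\,p_ip_i^\top)_{i=1}^s.
\]
Let $A_p:\R^d\to\R^s\times\R$ vanish on the orthogonal complement of the subspace, and send $(a_i,W_i)_{i=1}^s$ to $(y,u)$, where
\[
y_i=\ip{p_i}{a_i},\qquad u=s^{-1/2}\sum_{i=1}^sp_i^\top W_ip_i.
\]
This map has $s+1\le k$ orthonormal rows. The point $w_*=A_px_p=(y_*,1/\sqrt2)$, with $y_*=(2s)^{-1/2}(1,\dots,1)$, does not depend on $p$, and $A_p^\top w_*=x_p$.

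For any $p'\in(\mathbb S^m)^s$, the point $(y,u)=A_px_{p'}$ has $y_i=\ip{p_i}{p_i'}/\sqrt{2s}$. A direct computation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:parab}
u=\sqrt2\,\norm y^2,\qquad\norm{y-y_*}\ge\frac1{s\sqrt2}\sum_{i=1}^s\big(1-\ip{p_i}{p_i'}\big)=\frac{\norm{p-p'}^2}{2\sqrt2\,s}.
\end{equation}

\emph{The link.} The function
\[
\varphi(y)=\norm y^2-\big(\rho-\norm{y-y_*}\big)_+^2=\sup_{\norm{y'-y_*}\ge\rho}\big(2\ip y{y'}-\norm{y'}^2\big)
\]
is convex by the second expression, and $3$-Lipschitz on $B^s$ by the first. For $w=(y,u)$ set
\[
\ell(w)=\frac12+\frac14\max\Big\{\varphi(y)-\frac u{\sqrt2},\ -\frac{\rho^2}2\big(1+\ip w{w_*}\big)\Big\},\qquad f_p(x)=\ell(A_px).
\]
On $B^{s+1}$ the maximum is $4$-Lipschitz and takes values in $[-\rho^2,2]$. So $f_p\in\F_k$.

At $x_p$ both terms of the maximum equal $-\rho^2$. At any other $x\in B^d$ the second term, which is $-\rho^2(1+\ip x{x_p})/2$, is strictly larger than $-\rho^2$. Thus $x_p$ is the unique minimiser of $f_p$, and $f_p(x_p)=1/2-\varepsilon$.

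Suppose that $\norm{p-p'}\ge\alpha\sqrt s$. By~\eqref{eq:parab}, the point $A_px_{p'}$ has $\norm{y-y_*}\ge\rho$, so the first term of the maximum vanishes there. The second term is non-positive. Hence $f_p(x_{p'})=1/2$.

\emph{Counting.} Let $\mathcal P$ be a maximal subset of $(\mathbb S^m)^s$ with pairwise distances at least $\alpha\sqrt s$. The balls of radius $\alpha\sqrt s$ around its points cover $(\mathbb S^m)^s$. After the last coordinate of each block is deleted, they cover $(B^m)^s\subset\R^\nu$, which contains a cube of side $2/\sqrt m$. Since $\vol B^\nu\le(2\pi e/\nu)^{\nu/2}$,
\[
|\mathcal P|\ge\frac{(2/\sqrt m)^\nu}{(2\pi e\alpha^2/m)^{\nu/2}}\ge(3\alpha)^{-\nu}=3^\nu n^{\nu/(\nu+8)}.
\]
As $\varepsilon=n^{-4/(\nu+8)}/(36\cdot9^4)$, we have $|\mathcal P|\ge\max\{3,18n\varepsilon^2\}$. Take $\F=\{f_p:p\in\mathcal P\}$. By Lemma~\ref{lem:needle}, any learner that plays only the minimisers $x_p$ has Bayesian regret at least
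\[
\frac{n\varepsilon}3\ge10^{-6}\,n^{1-\frac4{\nu+8}}\ge10^{-6}\,n^{1-\frac{36}{72+\sqrt{kd}}}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:linear} uses the same lifting with a single sphere and nearly orthogonal points. The second term of the maximum can then be dropped, at the price of a suitably chosen $K$. What remains is a Huber function of one feature minus another feature. Appendix~\ref{app:c} contains the verification.

\section{Discussion}\label{sec:discussion}

Together with~\cite{BLS25,Li26}, these results give the order of the regret exponent of TS along the whole scale of convex index models. With one feature, TS has regret $\tilde O(\mathrm{poly}(d)\sqrt n)$. With $k\ge2$ features the exponent is $1-\Theta(1/\sqrt{kd})$, which tends to $1$ as the ambient dimension grows, even for $k=2$. Low-dimensional structure still helps: for fixed $k$ it reduces the learning time from exponential in $d$ to exponential in $\sqrt d$, up to a logarithm.

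Two quantitative questions remain. We have not determined the constant in $\Theta(1/\sqrt{kd})$. Also, the first bound of Theorem~\ref{thm:upper} carries a factor $(d+1)^{O(k)}$. At a fixed small accuracy and with $k$ growing, we therefore only know that the logarithm of the learning time is between the orders $\sqrt{kd}$ and $k\sqrt d\log d$. The loss arises in~\eqref{eq:translate}, where a cap is dilated by a polynomial factor in all $r$ directions.

We end with the scope of the results. The prior in Theorem~\ref{thm:lower} depends on the horizon, as is usual for worst-case bounds, while the prior in Proposition~\ref{prop:linear} does not. The upper bound uses the noise model only through Hoeffding's lemma, so it also holds for $[0,1]$-valued observations with the same conditional means. We do not address computation, nor the optimal power of $d$ for $k=1$.

\appendix

\section{Proofs for Sections~\ref{sec:structure} and~\ref{sec:size}}\label{app:a}

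\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Start from any representation of $f$, and enlarge the row space of its matrix to a $k$-dimensional subspace. Let the rows of $A$ be an orthonormal basis of this subspace. Near an interior point of $K$, the function $f$ is $1$-Lipschitz and constant along $\ker A$. So every subgradient at such a point has norm at most $1$ and is orthogonal to $\ker A$. The corresponding affine minorant of $f$ therefore has the form $\psi(Ax)$, with $\psi$ affine and $1$-Lipschitz. Let $\ell$ be the supremum of all these $\psi$. It is finite because $\psi(0)\le f(0)$, and it is convex and $1$-Lipschitz. The identity $\ell(Ax)=f(x)$ holds in the interior of $K$, and on all of $K$ by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centroid}]
The Minkowski--Radon theorem~\cite[Section~2.3]{Schneider14} states that $c-(P-c)/h\subseteq P$ for every convex body $P\subset\R^h$ with centroid $c$. For $p\in P$ this gives $L(c)-(L(p)-L(c))/h\ge0$, which is the claim.
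\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Let $g$ be the gradient of $\lambda$. The width of $G$ in the direction of $g$ is at least $1/(2\norm g)$. Consider a section $G\cap\{\lambda=t\}$ with $(r-1)$-dimensional volume $v$. The body $G$ contains the two cones over this section whose apexes are a minimiser and a maximiser of $\lambda$. Hence $\vol G\ge v/(2r\norm g)$. Integrate the resulting bound on $v$ across the slab, which has width $|I|/\norm g$.
\end{proof}

\section{Proofs for Section~\ref{sec:regret}}\label{app:b}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\zeta=\eta/5$, so that $R/\zeta=20M$. By the usual volume bound, the $k\times d$ matrices of operator norm at most $1$ have a $(\zeta/R)$-net in that norm of size at most $(60M)^{kd}$. Likewise, $RB^k$ has a $\zeta$-net of size at most $(60M)^k$.

Represent $f\in\F_k$ by $(A,\ell)$ as in Lemma~\ref{lem:rep}. Record a nearest net matrix to $A$, and the integer $\lfloor\ell(y)/\zeta\rfloor$ at each net point $y$. Since $\ell(0)\in[0,1]$, each of these integers takes at most $80M$ values.

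If two losses have the same record, their links differ by at most $3\zeta$ on $RB^k$, and their matrices differ by at most $2\zeta/R$. As $K\subseteq RB^d$, the losses differ by at most $5\zeta=\eta$. Let $\mathcal G$ contain one loss for each record that occurs. Using $80M\le M^2$ and $kd\le M$,
\[
\log|\mathcal G|\le(kd+M^{2k})\cdot2\log M\le4M^{2k}\log M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Condition on the true loss $f$. Since $\delta^2/8=\delta\eta$, Hoeffding's lemma shows that
\[
\exp\Big(\pm\delta\sum_{s<t}\mathbf 1_E(X_s)\big(Y_s-f(X_s)\big)-\delta\eta\,n_t(E)\Big)
\]
is a supermartingale in $t$, starting at $1$, for each $E\in\mathcal E$ and each sign. By Ville's inequality and a union bound, the probability that $f\notin\mathcal C_t$ for some $t$ is at most $2|\mathcal G|^2e^{-\delta\beta}$. This is at most $\delta$, because
\[
\log(2|\mathcal G|^2/\delta)\le9M^{2k}\log M\le M^{2k+1}=\delta\beta.
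\]

Now let $f,f'$ be any two members of $\mathcal C_t$. Choose $g,g'\in\mathcal G$ within $\eta$ of $f,f'$ respectively, and let $E=\{g-g'>6\eta\}$. Then
\[
\{f-f'>\delta\}\subseteq E\subseteq\{f-f'>4\eta\}.
\]
The constraints that $E$ imposes on $f$ and $f'$ give
\[
4\eta\,n_t(E)\le\sum_{s<t}\mathbf 1_E(X_s)\big(f(X_s)-f'(X_s)\big)\le2\eta\,n_t(E)+2\beta.
\]
So $n_t(E)\le\beta/\eta$. After exchanging $f$ and $f'$, we find that at most $2\beta/\eta=16M^{2k+1}/\delta^2\le J$ rounds $s<t$ have $|f(X_s)-f'(X_s)|>\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:c}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Let $\PP_i$ be the law of the interaction under $f_i$, and let $\PP_0$ be its law when every observation is a fair coin. Let $T_i$ be the number of plays of $x_i$. By the chain rule,
\[
\mathrm{KL}(\PP_0\,\|\,\PP_i)=-\tfrac12\log(1-4\varepsilon^2)\,\E_0T_i\le4\varepsilon^2\,\E_0T_i.
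\]
Pinsker's inequality gives $\E_iT_i\le\E_0T_i+n\sqrt{2\varepsilon^2\E_0T_i}$. Since $\sum_i\E_0T_i=n$, Jensen's inequality yields
\[
\frac1N\sum_{i=1}^N\E_iT_i\le\frac nN+n\sqrt{\frac{2n\varepsilon^2}N}\le\frac{2n}3.
\]
Under $f_i$, each play of a point other than $x_i$ incurs regret at least $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $m=\lfloor\sqrt d\rfloor\ge3$ and $N=\max\{3,\lfloor e^{m/64}\rfloor\}$. There are unit vectors $p_1,\dots,p_N\in\R^m$ with $|\ip{p_i}{p_j}|\le1/4$ for $i\ne j$. Indeed, if $N=3$, take orthonormal vectors. Otherwise draw them independently and uniformly from $\{\pm m^{-1/2}\}^m$; by Hoeffding's inequality this fails with probability at most $N(N-1)e^{-m/32}<1$.

Since $m(m+3)/2\le d$, we may regard $\R^m\times\mathrm{Sym}_m$ as a subspace of $\R^d$. Put
\[
x_i=(p_i,p_ip_i^\top),\qquad K=\conv\big(\{x_1,\dots,x_N\}\cup\tfrac14B^d\big)\subseteq\sqrt2B^d.
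\]
The linear forms $t_i(x)=\ip x{(p_i,0)}$ and $u_i(x)=\ip x{(0,p_ip_i^\top)}$ have norm $1$, and take values in $[-1,1]$ on $K$. Let $H(t)=\max_{|c|\le1/4}(2ct-c^2)$. This function is convex and $\frac12$-Lipschitz, equals $t^2$ for $|t|\le1/4$, and has $H(1)=7/16$. Define
\[
f_i=\frac12+\frac14\big(H(t_i)-u_i\big)=\Big[\frac12+\frac14\Big(H(t_i)+\frac{t_i}2\Big)\Big]-\Big[\frac{t_i}8+\frac{u_i}4\Big].
\]
Then $f_i\in\F_2$. The first bracket is a convex ridge function with non-decreasing link, and the second is linear. We have $f_i(x_j)=1/2$ for $j\ne i$, and $f_i(x_i)=1/2-9/64$.

To locate the minimiser, consider the affine minorant $t_i/2-1/16-u_i$ of $H(t_i)-u_i$. At $x_i$ both functions equal $-9/16$. At $x_j$ with $j\ne i$ the minorant equals $-(\ip{p_i}{p_j}-1/4)^2\ge-1/4$, and on $\frac14B^d$ it is at least $-7/16$. So $x_i$ is the unique minimiser on $K$ of the minorant, and hence of $f_i$.

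Under the uniform prior on $f_1,\dots,f_N$, TS therefore plays only the points $x_i$. With $\varepsilon=9/64$ we have $18\varepsilon^2<1/2$, and $n\le e^{m/64}$ implies $n\le2N$. Lemma~\ref{lem:needle} gives regret at least $3n/64$.
\end{proof}

\end{document}
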